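\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\serie}[1]{\{#1_n\}_n}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of the spectral distribution of ALIF matrices\\ with Riemann-integrable coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Local Iterative Filtering (ALIF) splits a nonstationary signal into oscillatory components by repeatedly subtracting a moving average whose window varies from point to point. Barbarino and Cicone proved that the matrices performing this average form a Generalized Locally Toeplitz (GLT) sequence, whose symbol describes both their singular values and their eigenvalues. The filter is assumed to be even, non-negative, bounded, measurable and compactly supported, its length in grid steps is a fixed function of the position, and the functions sampled along the diagonals are Riemann-integrable.

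We give a short and elementary proof under the same hypotheses. One application of dominated convergence shows that windowed plane waves are approximate eigenvectors in mean square, and all three assertions follow from this estimate. No distribution or perturbation theorem for matrix-sequences is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many methods for the time--frequency analysis of nonstationary signals descend from the Empirical Mode Decomposition of Huang et al.\ \cite{huang}, which isolates an oscillatory component by subtracting a local mean again and again. Iterative Filtering \cite{lin} computes this mean by convolution with a filter. Adaptive Local Iterative Filtering (ALIF) \cite{alif} lets the length of the filter change along the signal, in order to follow components of varying frequency. As a consequence, the $n\times n$ averaging matrix $K_n$ is in general neither Toeplitz nor symmetric.

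Cicone, Garoni and Serra-Capizzano \cite{cgs} studied $K_n$ by means of Generalized Locally Toeplitz (GLT) sequences. They took the filter length in grid steps to be a function $L(x)$ independent of $n$, and found the asymptotic distribution of the spectrum when $L$ is a step function, or when the filter and $L>0$ are both continuous. They conjectured that it is enough for the functions $f_p$ sampled along the diagonals of $K_n$ to be Riemann-integrable. Results for variable-coefficient Toeplitz matrices in the tradition of Kac, Murdock and Szeg\H{o} \cite{kms,trotter} do not apply directly. For instance, the moment proof in \cite[Theorem~2.1]{bam} requires normal matrices and $\sum_p\sup|f_p|<\infty$, and both conditions can fail here.

The conjecture was proved by Barbarino and Cicone \cite[Theorem~4.1]{bc}, and theirs is the only proof we know of. It rests on five lemmas and an auxiliary theorem, which deal with oscillation functions, a change of sampling grid, and closure properties of almost-Hermitian sequences. It then invokes the GLT distribution theorems \cite{book} and the non-Hermitian perturbation theorem of \cite{pert}.

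In this work we prove the same theorem from a single estimate: a plane wave of frequency $\theta$, cut off to about $\sqrt n$ grid points near $x$, is an approximate eigenvector in mean square over $(x,\theta)$. The estimate holds for $K_n$, for its transpose, and for its analogue on the standard GLT grid. This shows at once that the three matrices are close to one another, and averaging over $(x,\theta)$ gives the distribution of the eigenvalues. Besides basic integration theory, we use only Schur's triangularization and Mirsky's inequality. From GLT theory we need only a description of the class itself.

Several ingredients have earlier sources. The bound $\sup|f_p|=O(1/|p|)$, the band truncation, and the aim of showing that $K_n$ is nearly Hermitian in Frobenius norm are taken from \cite{bc}. Wave packets serve as approximate eigenvectors of variable-coefficient Toeplitz matrices in \cite{tc}, and Fourier vectors on blocks of length about $\sqrt n$ appear in \cite{normal}. Computing traces by averaging over such vectors is the coherent state method of Berezin \cite{berezin}; see \cite{cm,acm} for recent Szeg\H{o} theorems of this kind. The use of the Schur form for nearly Hermitian matrices is found in \cite{kahan}, and our weights $w_r$ are a continuous version of the doubly stochastic matrix of Hoffman and Wielandt \cite{hw}. Our contribution is to combine these ideas so that one computation replaces both the auxiliary results of \cite{bc} and the distribution theorems quoted there.

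Section~\ref{sec:tools} fixes the definitions, and Section~\ref{sec:alif} introduces the ALIF matrices and the conjecture. Section~\ref{sec:proof} contains the proof. The two lemmas on which it relies are proved in Appendix~\ref{sec:app}.

\section{Spectral analysis tools}\label{sec:tools}

We consider sequences $\serie A$ of $n\times n$ matrices, with rows and columns indexed by $0,\dots,n-1$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_2$ for the Frobenius norm. The rectangle $\Omega=[0,1]\times[-\pi,\pi]$ carries the probability measure $\dd\nu=\dd x\,\dd\theta/(2\pi)$. For a vector-valued function $v$ on $\Omega$ we put $\|v\|_{L^2}=(\int\|v\|^2\,\dd\nu)^{1/2}$.

\subsection{Singular value and eigenvalue distribution}

\begin{definition}\label{def:dist}
Let $\kappa:\Omega\to\mathbb C$ be measurable. The notations $\serie A\sim_\lambda\kappa$ and $\serie A\sim_\sigma\kappa$ mean, respectively, that
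\[
\frac1n\sum_{r=1}^nF(\lambda_r(A_n))\to\int F(\kappa)\,\dd\nu,
\qquad
\frac1n\sum_{r=1}^nF(\sigma_r(A_n))\to\int F(|\kappa|)\,\dd\nu
\]
for every continuous, compactly supported $F:\mathbb C\to\mathbb C$.
\end{definition}

By uniform approximation and scaling, it suffices to consider those $F$ which are also $1$-Lipschitz. We shall use Mirsky's inequality \cite{mirsky}: for any $n\times n$ matrices $A$ and $B$, with singular values in non-increasing order,
\begin{equation}\label{eq:mirsky}
\sum_{r=1}^n(\sigma_r(A)-\sigma_r(B))^2\le\|A-B\|_2^2 .
\end{equation}

\subsection{Approximating classes of sequences}

\begin{definition}
The sequences $\{B_{n,m}\}_n$ form an approximating class of sequences (a.c.s.)\ for $\serie A$ if there are numbers $\ve_m\to0$ such that, for each $m$ and all large $n$, the difference $A_n-B_{n,m}$ is the sum of a matrix of rank at most $\ve_mn$ and a matrix of spectral norm at most $\ve_m$.
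\end{definition}

A matrix with $\|M\|_2^2\le\ve^3n$ has at most $\ve n$ singular values larger than $\ve$. Splitting its singular value decomposition at $\ve$ gives the standard sufficient condition for an a.c.s.,
\begin{equation}\label{eq:acs}
\lim_{m\to\infty}\limsup_{n\to\infty}n^{-1/2}\|A_n-B_{n,m}\|_2=0 .
\end{equation}

\subsection{GLT sequences}

Let $D_n(a)=\diag(a(\frac1n),\dots,a(\frac nn))$. For $g\in L^1([-\pi,\pi])$, let $T_n(g)=[\hat g_{i-j}]_{i,j}$ be the Toeplitz matrix of its Fourier coefficients. Thus $T_n(e^{\ii p\theta})$ has ones on the diagonal $i-j=p$ and zeros elsewhere. Among the equivalent descriptions of GLT sequences \cite[Chapter~8]{book}, we adopt the following.

\begin{definition}\label{def:glt}
We write $\serie A\sim_{GLT}\kappa$ if for each $m$ there are finitely many Riemann-integrable functions $a_{r,m}$ on $[0,1]$ and functions $g_{r,m}\in L^1([-\pi,\pi])$ such that
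\begin{itemize}
\item $\sum_ra_{r,m}(x)g_{r,m}(\theta)\to\kappa(x,\theta)$ in measure as $m\to\infty$,
\item the sequences $\{\sum_rD_n(a_{r,m})T_n(g_{r,m})\}_n$ form an a.c.s.\ for $\serie A$.
\end{itemize}
\end{definition}

The notation $\sim_{GLT,\sigma,\lambda}$ means that all three relations hold.

\section{The ALIF method}\label{sec:alif}

\subsection{The iteration matrix}

Let $\mathbf g$ be the vector of samples of a signal at the points $x_i=i/(n-1)$, $i=0,\dots,n-1$. Discrete ALIF extracts a component by iterating $\mathbf g\mapsto\mathbf g-K_n\mathbf g$. Given a filter $k$ supported on $[-1,1]$ and a length function $L$ independent of $n$, the averaging matrix is\footnote{The formula for $f_p$ presupposes $L(x)>0$, as in \cite[Section~3.4]{bc}. At a zero of $L$ we set $f_p(x)=0$ for $p\neq0$ and allow any non-negative value for $f_0(x)$.}
\begin{equation}\label{eq:K}
K_n=[f_{i-j}(x_i)]_{i,j=0}^{n-1},\qquad f_p(x)=\frac{k(p/L(x))}{L(x)}\quad(p\in\mathbb Z).
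\end{equation}
Its candidate symbol is
\begin{equation}\label{eq:kappa}
\kappa(x,\theta)=\sum_{p\in\mathbb Z}f_p(x)e^{\ii p\theta}.
\end{equation}
For each $x$ the sum is finite, since $f_p(x)=0$ when $|p|>L(x)$.

\subsection{The conjecture}

The statement proposed in \cite{cgs} and established in \cite{bc} concerns even, non-negative, bounded, measurable filters.

\begin{conjecture}\label{conj}
If every $f_p$ is Riemann-integrable on $[0,1]$, then $\serie K\sim_{GLT,\sigma,\lambda}\kappa$.
\end{conjecture}

\section{Proof of Conjecture \ref{conj}}\label{sec:proof}

When $L$ is constant, $K_n$ multiplies the wave $(e^{-\ii j\theta})_j$ by $\kappa$, except near the boundary. When $L$ varies, we restrict the wave to a window that contains many grid points but covers a short part of $[0,1]$.

Divide $\{0,\dots,n-1\}$ into consecutive blocks of length $\lceil\sqrt n\rceil$, the last one possibly shorter. For $x\in[0,1)$, let $S=S_n(x)$ be the block containing $\lfloor nx\rfloor$, and define the unit vector $u=u_n(x,\theta)\in\mathbb C^n$ by
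\begin{equation}\label{eq:u}
u_j=|S|^{-1/2}\chi_S(j)\,e^{-\ii j\theta},\qquad j=0,\dots,n-1 .
\end{equation}
The null set $x=1$ plays no role. We need two properties of these vectors, both proved in Appendix~\ref{sec:app}. Lemma~\ref{lem:average} says that
\begin{equation}\label{eq:average}
\|Mu\|_{L^2}=n^{-1/2}\|M\|_2\qquad\text{for every matrix $M$ with $n$ columns,}
\end{equation}
and Lemma~\ref{lem:residual} says that $u$ is an approximate eigenvector.

\begin{theorem}[{\cite[Theorem~4.1]{bc}}]\label{teo}
Let $k:\mathbb R\to\mathbb R$ be even, non-negative, bounded, measurable and supported on $[-1,1]$, and let $L:[0,1]\to\mathbb R$ be non-negative. Define $K_n$, $f_p$ and $\kappa$ by \eqref{eq:K} and \eqref{eq:kappa}. If $f_p$ is Riemann-integrable for every $p\in\mathbb Z$, then
\[
\serie K\sim_{GLT,\sigma,\lambda}\kappa .
\]
\end{theorem}

\begin{proof}
Being Riemann-integrable, each $f_p$ is bounded and continuous a.e. Put $c_p=\sup|f_p|$. If $p\ne0$ and $f_p(x)\neq0$, then $L(x)\ge|p|$. Hence $c_p\le(\sup k)/|p|$ for $p\ne 0$, and $\sum_pc_p^2<\infty$. Since $f_p=f_{-p}$ is real and $x_i\in[\frac in,\frac{i+1}n]$, Lemma~\ref{lem:residual} applies to each of
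\[
K_n=[f_{i-j}(x_i)]_{i,j},\qquad K_n^*=[f_{i-j}(x_j)]_{i,j},\qquad B_n:=\bigl[f_{i-j}\bigl(\tfrac{i+1}n\bigr)\bigr]_{i,j},
\]
and gives
\begin{equation}\label{eq:residual}
\|A_nu-\kappa u\|_{L^2}\to0\qquad\text{for }A_n=K_n,\ K_n^*,\ B_n .
\end{equation}
By the triangle inequality and \eqref{eq:average},
\begin{equation}\label{eq:close}
\|K_n-K_n^*\|_2=o(\sqrt n),\qquad\|K_n-B_n\|_2=o(\sqrt n).
\end{equation}

\emph{GLT symbol.} The matrix $B_{n,m}=\sum_{|p|\le m}D_n(f_p)T_n(e^{\ii p\theta})$ consists of the diagonals $|i-j|\le m$ of $B_n$. Therefore, by \eqref{eq:close},
\begin{equation}\label{eq:tail}
\limsup_{n\to\infty}n^{-1/2}\|K_n-B_{n,m}\|_2\le\Bigl(\sum_{|p|>m}c_p^2\Bigr)^{1/2}\xrightarrow{m\to\infty}0,
\end{equation}
which is \eqref{eq:acs}. The partial sums of \eqref{eq:kappa} converge pointwise, hence in measure, so $\serie K\sim_{GLT}\kappa$.

\emph{Eigenvalues.} Take a Schur form $K_n=Q(\Lambda+U)Q^*$, where $Q$ is unitary with columns $q_1,\dots,q_n$, $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$, and $U$ is strictly upper triangular. Put $N_n=Q\Lambda Q^*$. As $U$ is the strictly upper triangular part of $Q^*(K_n-K_n^*)Q$, we have
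\begin{equation}\label{eq:schur}
\|K_n-N_n\|_2=\|U\|_2\le\|K_n-K_n^*\|_2=o(\sqrt n).
\end{equation}
Together with \eqref{eq:average} and \eqref{eq:residual}, this yields $\|N_nu-\kappa u\|_{L^2}\to0$.

The weights $w_r=|q_r^*u|^2$ satisfy $\sum_rw_r=1$, and $\int w_r\,\dd\nu=1/n$ by \eqref{eq:average}. So, for a $1$-Lipschitz test function $F$,
\begin{equation}\label{eq:coupling}
\frac1n\sum_rF(\lambda_r)-\int F(\kappa)\,\dd\nu=\int\sum_rw_r\bigl(F(\lambda_r)-F(\kappa)\bigr)\,\dd\nu .
\end{equation}
By Cauchy--Schwarz, the integrand on the right has modulus at most
\[
\Bigl(\sum_rw_r|\lambda_r-\kappa|^2\Bigr)^{1/2}=\|N_nu-\kappa u\|.
\]
Thus \eqref{eq:coupling} tends to zero, that is, $\serie K\sim_\lambda\kappa$.

\emph{Singular values.} The singular values of $N_n$ are the numbers $|\lambda_r|$. By Cauchy--Schwarz, \eqref{eq:mirsky} and \eqref{eq:schur},
\[
\Bigl|\frac1n\sum_rF(\sigma_r(K_n))-\frac1n\sum_rF(|\lambda_r|)\Bigr|\le n^{-1/2}\|K_n-N_n\|_2\to0 .
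\]
The previous step, applied to $z\mapsto F(|z|)$, now gives $\serie K\sim_\sigma\kappa$.
\end{proof}

\begin{remark}
With the background results used in \cite{bc}, the proof could stop after the GLT step. Indeed, a GLT sequence has its singular values distributed as its symbol \cite{book}, and also its eigenvalues if it is within $o(\sqrt n)$ of a Hermitian sequence in Frobenius norm \cite{pert}. The last two steps make these results unnecessary.
\end{remark}

It is remarked in \cite{bc} that the coefficients need not be bounded. Our argument covers this variant too, with the changes given in Appendix~\ref{sec:unbounded}.

\begin{corollary}\label{cor}
Theorem~\ref{teo} remains true if the functions $f_p$ are assumed continuous a.e.\ instead of Riemann-integrable.
\end{corollary}

\section{Conclusions}

For ALIF matrices satisfying the hypotheses of Theorem~\ref{teo}, the GLT symbol and both spectral distributions follow from the estimate \eqref{eq:residual}. The simplification comes from letting $x$ and $\theta$ vary continuously. Integration in $\theta$ separates the diagonals, and integration in $x$ makes the discontinuities of the coefficients negligible, so these never have to be smoothed or covered by intervals.

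The result concerns only the asymptotic distribution of the spectrum. It does not decide whether the ALIF iteration converges, which can fail even when $0\le\kappa\le2$ \cite[Section~5]{bc}.

\appendix
\section{Appendix: Technical results}\label{sec:app}

Throughout the appendix, $S$ and $u$ are as in \eqref{eq:u}.

\subsection{Averaging identity}

\begin{lemma}\label{lem:average}
Every matrix $M$ with $n$ columns satisfies $\|Mu\|_{L^2}=n^{-1/2}\|M\|_2$.
\end{lemma}

\begin{proof}
For $i\neq j$, the integral of $u_i\overline{u_j}$ in $\theta$ vanishes. If $j$ lies in a block of length $s$, then $|u_j|^2$ equals $1/s$ for $x$ in an interval of length $s/n$, and vanishes elsewhere. So $\int uu^*\,\dd\nu$ is $1/n$ times the identity, and $\int\|Mu\|^2\,\dd\nu=\operatorname{tr}(MM^*)/n$.
\end{proof}

\subsection{Approximate eigenvectors}

\begin{lemma}\label{lem:residual}
Let $f_p$, $p\in\mathbb Z$, be a.e.\ continuous functions on $[0,1]$, only finitely many of which are nonzero at each point, and define $\kappa$ by \eqref{eq:kappa}. Assume that $c_p=\sup|f_p|$ satisfies $\sum_pc_p^2<\infty$. If $A_n=[f_{i-j}(\xi_{ij})]_{i,j=0}^{n-1}$ with $\xi_{ij}\in[\frac in,\frac{i+1}n]\cup[\frac jn,\frac{j+1}n]$, then
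\[
\|A_nu-\kappa u\|_{L^2}\to0 .
\]
\end{lemma}

\begin{proof}
Fix $x\in[0,1)$. For $0\le i\le n-1$,
\[
|S|^{1/2}(A_nu-\kappa u)_i=\sum_{j\in S}f_{i-j}(\xi_{ij})e^{-\ii j\theta}-\chi_S(i)\sum_{j\in\mathbb Z}f_{i-j}(x)e^{-\ii j\theta}.
\]
Consider the coefficient of $e^{-\ii j\theta}$ for the pairs $(i,j)$ with $i-j=p$. At most $|S|$ of these pairs have both indices in $S$, and then the coefficient is $f_p(\xi_{ij})-f_p(x)$. At most $2\min(|p|,|S|)$ have exactly one index in $S$, and then its modulus is at most $c_p$. For all other pairs it is zero. Parseval's identity gives
\[
\|A_nu-\kappa u\|_{L^2}^2\le\sum_{p\in\mathbb Z}\int_0^1\Bigl[\,\max_{i,j\in S}|f_p(\xi_{ij})-f_p(x)|^2+2c_p^2\min\Bigl(1,\frac{|p|}{|S|}\Bigr)\Bigr]\dd x .
\]
For fixed $x<1$ and large $n$ we have $|S|=\lceil\sqrt n\rceil$, and $|\xi_{ij}-x|\le|S|/n$ for $i,j\in S$. Hence the bracket tends to zero whenever $f_p$ is continuous at $x$. It never exceeds $6c_p^2$, so dominated convergence on $\mathbb Z\times[0,1)$ completes the proof.
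\end{proof}

\subsection{Unbounded main diagonal}\label{sec:unbounded}

This subsection is not needed for Theorem~\ref{teo}.

\begin{proof}[Proof of Corollary~\ref{cor}]
The bound $c_p\le(\sup k)/|p|$ still holds for $p\ne0$, so only $f_0\ge0$ can be unbounded. Let a superscript $(m)$ indicate that $f_0$ has been replaced by $\min(f_0,m)$. For each fixed $m\ge0$, Lemma~\ref{lem:residual} applies to the modified coefficients, and so \eqref{eq:residual}--\eqref{eq:tail} hold for them.

The matrix $K_n-K_n^*$ does not depend on $f_0$, so \eqref{eq:schur} remains valid. Moreover,
\[
\|N_nu-\kappa u\|\le\|(N_n-K_n)u\|+\|K_n^{(0)}u-\kappa^{(0)}u\|+\max_{i\in S}|f_0(x_i)-f_0(x)| .
\]
The first two terms tend to zero in $L^2$, and the last one a.e. Thus the integrand on the right of \eqref{eq:coupling} tends to zero in measure. It is bounded by $2\sup|F|$, so $\serie K\sim_\lambda\kappa$, and $\serie K\sim_\sigma\kappa$ follows as before.

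Finally, $h_m=\min(1,f_0/m)$ is Riemann-integrable for $m\ge1$, and
\[
\frac1n\rank\bigl(K_n-K_n^{(m)}\bigr)\le\frac1n\sum_{i=0}^{n-1}h_m(x_i)\xrightarrow{n\to\infty}\int_0^1h_m\,\dd x\xrightarrow{m\to\infty}0 .
\]
Combined with \eqref{eq:tail} for $K_n^{(m)}-B_{n,m}^{(m)}$, this shows that the sequences $\{B_{n,m}^{(m)}\}_n$ form an a.c.s.\ for $\serie K$. The corresponding symbols converge pointwise to $\kappa$, so $\serie K\sim_{GLT}\kappa$.
\end{proof}

\end{document}
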